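\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\bar T}
\newcommand{\ab}{\bar\alpha}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{How Much Congestion Can the Four-Stage Procedure Tolerate?\\
An Exact Threshold for Cost Averaging in Combined Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the four-stage forecasting procedure in which cost matrices are averaged with a constant weight $\theta\in(0,1)$, for the combined model with nested choice and Beckmann assignment. Let $p$ be the BPR exponent, $\ab$ the largest choice parameter, and $\Lambda$ a bound on the trip delays met during the run. We prove that the procedure converges linearly from any starting point if $\theta(1+p\ab\Lambda)<2$. The constant $2$ is best possible, and the rate does not depend on the size of the network. The bound $\Lambda$ cannot be replaced by the largest equilibrium delay $\Delta^*$: for every $p>1$ and every weight there is a network with an almost uncongested equilibrium on which the procedure, started from free flow, oscillates forever. Finally, we show that adding overflow routes removes this obstacle. The modified procedure needs $O((1+p\ab\Delta^*)\log(1/\eps))$ inexact assignments on every network, without knowing $\Delta^*$.

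\textbf{Keywords:} four-step procedure, feedback, combined model, traffic assignment, relative smoothness, linear convergence
\end{abstract}

\section{Introduction}

Travel forecasts are usually produced by running trip distribution, modal split and traffic assignment in turn and feeding the resulting travel times back. A fixed point of this loop solves a convex program, known as the combined model \citep{evans1976,abrahamsson1999}. The loop itself is regarded as a heuristic \citep{boyce2002}. \citet{kotliarova2020} report that it fails even on the Sioux Falls network, and note that they know neither a guarantee nor a rate for it.

\citet{kubentayeva2023} solve the nested combined model by a universal accelerated gradient method, which attains duality gap $\eps$ in $O(1/\eps^2)$ iterations. Their experimental baseline is the four-stage procedure. To stop travellers from alternating between car and public transport, they replace each new cost matrix by its average with the previous one. On the Moscow network the duality gap of this baseline stalls, and they point to the accuracy of the inner iterations. We ask how much congestion such averaging can tolerate, and whether a safe weight can be read off the congestion at equilibrium.

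The earlier results on averaging that we know are asymptotic or local. Vanishing weights give convergence \citep{powell1982}, and small constant weights bring the iterates to a neighbourhood of the equilibrium \citep{mounce2015}. Constant weights often work better in practice \citep{boyce2008}. \citet{bargera2006} explained this by a local analysis in terms of the Jacobian at the fixed point; see \citet{cantarella1995} for similar conditions in day-to-day dynamics. Most recently, \citet{bagchi2026} analysed this Jacobian for logit route choice. They obtained a linear rate near the equilibrium and a globally convergent step-size rule that attains this rate asymptotically. On the negative side, multiplicative weights can cycle in small congestion games when the step or the demand is large \citep{palaiopanos2017,chotibut2019}.

Our \textbf{main contributions} are as follows.
\begin{itemize}
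\item We prove global, non-asymptotic linear convergence of the four-stage procedure under a condition that involves only the weight, the BPR exponent, the choice parameters and the largest delay in the run (Theorem~\ref{thm:main}). The condition is sharp (Proposition~\ref{prop:sharp}).
\item We show that no bound on equilibrium congestion makes a weight safe (Theorem~\ref{thm:wave}). In our example the equilibrium is locally attracting and every trip is delayed by less than a second, say. Yet at every iteration after the first, $99\%$ of the travellers are delayed by more than an hour. The same example defeats adaptive weights bounded away from $0$ and $1$, averaging of trip matrices, and the Evans algorithm with such steps.
\item We give a small modification whose number of feedback loops is bounded in terms of equilibrium congestion alone, and we determine a sufficient accuracy for the inner assignments (Theorem~\ref{thm:overflow}).
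\end{itemize}
We count feedback loops, and each loop contains an equilibrium assignment. Our bounds are therefore not bounds on the number of shortest-path computations. The demand stage is assumed to be solved exactly, and the stable dynamics model is not covered.

Several ideas are borrowed. Averaging of gradients is a form of mirror descent \citep{bach2015}, and we analyse it through relative smoothness \citep{birnbaum2011,bauschke2017,lu2018}. For the entropy, that theory covers only half of our range of weights; the other half comes from Lemma~\ref{lem:twopoint}. Elasticity of link costs was used to obtain network-independent conditions by \citet{vinnicombe2002} for congestion control and by \citet{fischer2010} for rerouting. Overflow routes are a variant of the excess-demand links of \citet{gartner1980}.

Section~\ref{sec:problem} describes the model and the procedure. Section~\ref{sec:threshold} establishes the threshold. Section~\ref{sec:wave} constructs the oscillating network, and Section~\ref{sec:overflow} analyses the modified procedure.

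\section{Problem statement}\label{sec:problem}

We work with the Beckmann version of problem (P3) of \citet{kubentayeva2023}. A \emph{class} $w=(i,j,r,a,m)$ consists of an origin, a destination, a trip purpose, an agent type and a mode. A finite set of admissible classes is given, and $d=(d_w)$ denotes the trip matrix.

\subsection{Route Assignment}

Each class $w$ has its own finite non-empty set $\mathcal P_w$ of simple paths. A path $P$ has a constant cost $\Tb_P$, which includes free-flow times and mode-specific charges. A link $e$ with flow $f_e$ adds a delay $\ell_e(f_e)$. We assume that $\ell_e$ is continuous and non-decreasing, that $\ell_e(0)=0$, and that for some $p\ge1$
\begin{equation}\label{eq:elastic}
\ell_e(sf)\le s^p\ell_e(f)\qquad\text{for all } s\ge1,\ f\ge0 .
\end{equation}
The standard BPR delay $0.15\,\bar t_e(f/\bar f_e)^4$ satisfies \eqref{eq:elastic} with $p=4$. Links of constant cost are allowed.

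Let $X(d)$ be the set of path flows $x\ge0$ with $\sum_{P\in\mathcal P_w}x_P=d_w$, and let $f_e=\sum_{P\ni e}x_P$. Wardrop equilibria are the solutions of
\[
V(d)=\min_{x\in X(d)}\Psi(x),\qquad
\Psi(x)=\sum_P\Tb_Px_P+\sum_e\sigma_e(f_e),\qquad \sigma_e(f)=\int_0^f\ell_e .
\]
For a vector $z\ge0$ of link delays, put
\[
T_w(z)=\min_{P\in\mathcal P_w}\Bigl(\Tb_P+\sum_{e\in P}z_e\Bigr),\qquad \Tb=T(0),\qquad
h(z)=\sum_e\sup_{f\ge0}\,\bigl(z_ef-\sigma_e(f)\bigr).
\]
Each $T_w$ is concave, $h$ is convex, and $h\ge h(0)=0$. It is classical \citep{beckmann1956} that all equilibria for $d$ have the same link delays $z(d)$, and that
\begin{equation}\label{eq:duality}
V(d)\ge\ip{T(z)}{d}-h(z)\quad\text{for all } d,z\ge0,\qquad\text{with equality for } z=z(d).
\end{equation}
We write $C(d)=T(z(d))$ for the equilibrium costs and call $\delta(d)=C(d)-\Tb\ge0$ the \emph{delays} at $d$. By \eqref{eq:duality}, $V$ is convex and
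\begin{equation}\label{eq:subgrad}
B_V(y,d)\coloneqq V(y)-V(d)-\ip{C(d)}{y-d}\ge0\qquad\text{for all } y,d\ge0 .
\end{equation}
A pair $x\in X(d)$, $z\ge0$ is an \emph{assignment of accuracy $\xi$} if $\Psi(x)\le\ip{T(z)}{d}-h(z)+\xi$. For $z_e=\ell_e(f_e)$ this is the usual stopping test: the total cost exceeds the shortest-path cost by at most $\xi$.

\subsection{Destination and Mode Choice}

Let $\Pi$ be the polytope of matrices $d\ge0$ with prescribed productions $\sum_{j,m}d_{ij}^{ram}$ and attractions $\sum_{i,a,m}d_{ij}^{ram}$. Let $N$ be the total number of trips. After deleting the classes that vanish on all of $\Pi$, we may assume that $\Pi$ contains a positive matrix. With $d_{ij}^{ra}=\sum_md_{ij}^{ram}$, the nested entropy is
\[
H(d)=\sum_{i,j,r,a}\frac1{\gamma_r}d_{ij}^{ra}\ln d_{ij}^{ra}
+\sum_{i,j,r,a,m}\frac1{\alpha_a}d_{ij}^{ram}\Bigl(\ln\frac{d_{ij}^{ram}}{d_{ij}^{ra}}+\beta_{am}\Bigr).
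\]
Let $\ab$ be the largest of the positive parameters $\alpha_a,\gamma_r$. Then
\begin{equation}\label{eq:split}
H(d)=\frac1{\ab}\sum_wd_w\ln d_w+H_2(d),\qquad H_2\text{ convex}.
\end{equation}
Indeed, up to a linear term, $H_2$ has the same form as $H$ with the non-negative coefficients $1/\gamma_r-1/\ab$ and $1/\alpha_a-1/\ab$.

Given costs $T$, Sinkhorn balancing followed by the logit modal split computes
\[
\D(T)=\argmin_{d\in\Pi}\ \ip Td+H(d).
\]
By \eqref{eq:split}, the minimizer is unique, positive and continuous in $T$. It is characterized by
\begin{equation}\label{eq:opt}
\ip{T+\nabla H(\D(T))}{y-y'}=0\qquad\text{for all } y,y'\in\Pi .
\end{equation}
We use the Bregman divergence $B_H(y,d)=H(y)-H(d)-\ip{\nabla H(d)}{y-d}$, its symmetrization $J(y,d)=B_H(y,d)+B_H(d,y)$, and $\KL(y,d)=\sum_w(y_w\ln(y_w/d_w)-y_w+d_w)$. By \eqref{eq:split} and Pinsker's inequality, for $y,d\in\Pi$,
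\begin{equation}\label{eq:pinsker}
B_H(y,d)\ge\frac{\KL(y,d)}{\ab}\ge\frac{\|y-d\|_1^2}{2\ab N}.
\end{equation}

\subsection{Combined Model and Four-Stage Procedure}

The combined model asks to minimize $F=V+H$ over $\Pi$. Its unique solution $d^*$ is positive and is the unique fixed point of $\D\circ C$. We put
\[
F^*=F(d^*),\qquad \Delta^*=\max_w\delta_w(d^*),\qquad Q(z)=\min_{d\in\Pi}\bigl[\ip{T(z)}d+H(d)\bigr]-h(z).
\]
Here $Q$ is the dual objective (D3$'$) of \citet{kubentayeva2023}, and $Q(z)\le F^*$ by \eqref{eq:duality}. Their baseline is Algorithm~\ref{alg:four} with $\theta=1/2$. The sequence $\hat z^k$ serves only to measure the duality gap.

\begin{algorithm}[h]
\caption{Four-stage procedure with cost averaging}\label{alg:four}
\begin{algorithmic}[1]
\REQUIRE weight $\theta\in(0,1)$, initial costs $T^0$
\STATE $\hat z^0\coloneqq0$
\FOR{$k=0,1,2,\dots$}
\STATE $d^k\coloneqq\D(T^k)$
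\STATE assign $d^k$ to the network, obtaining path flows $x^k$ and link delays $z^k$
\STATE $T^{k+1}\coloneqq(1-\theta)T^k+\theta\,T(z^k)$, \quad $\hat z^{k+1}\coloneqq(1-\theta)\hat z^k+\theta z^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Unless an accuracy is specified, the assignment is exact, so that $T(z^k)=C(d^k)$.

\section{Exact threshold for cost averaging}\label{sec:threshold}

We first compare the curvature of $V$ with that of the entropy. We then derive the convergence theorem and show that its condition is sharp.

\subsection{Smoothness of the Assignment Stage}

The first lemma bounds $V$ by rescaling the equilibrium path flows. Put $\chi(s)=\int_1^s(u^p-1)\,du\ge0$.

\begin{lemma}\label{lem:scaling}
For all $d>0$ and $y\ge0$ we have $B_V(y,d)\le\sum_wd_w\,\delta_w(d)\,\chi(y_w/d_w)$.
\end{lemma}

\begin{proof}
Let $x$ be an equilibrium for $d$, with link flows $f$. For $P\in\mathcal P_w$ put $s_P=y_w/d_w$ and $x'_P=s_Px_P$. Then $x'\in X(y)$; let $f'$ be its link flows. By \eqref{eq:elastic}, $\ell_e(uf_e)\le u^p\ell_e(f_e)$ for $u\ge1$, and the reverse inequality holds for $u\le1$. Hence, for all $s\ge0$,
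\[
\sigma_e(sf_e)-\sigma_e(f_e)=f_e\int_1^s\ell_e(uf_e)\,du\le f_e\ell_e(f_e)\bigl(s-1+\chi(s)\bigr).
\]
If $f_e>0$, then $f'_e$ is the average of the numbers $s_Pf_e$, $P\ni e$, with weights $x_P/f_e$. Jensen's inequality gives
\[
\sigma_e(f'_e)-\sigma_e(f_e)\le\ell_e(f_e)\sum_{P\ni e}x_P\bigl(s_P-1+\chi(s_P)\bigr),
\]
and this also holds if $f_e=0$. A path $P\in\mathcal P_w$ with $x_P>0$ costs $C_w(d)$. Summing over the links, we obtain
\[
\Psi(x')-\Psi(x)\le\sum_w\sum_{P\in\mathcal P_w}x_P\bigl[C_w(d)(s_P-1)+(C_w(d)-\Tb_P)\chi(s_P)\bigr].
\]
It remains to use $C_w(d)-\Tb_P\le\delta_w(d)$ and $V(y)\le\Psi(x')$.
\end{proof}

In particular, the convex function $V$ is differentiable at positive matrices, and $\nabla V=C$ is continuous there. The next lemma is the key estimate. It holds with \emph{both} orders of the arguments of $\KL$, and it needs no information about the delays between $d$ and $d'$. We introduce an auxiliary point, as in the usual proof of co-coercivity \citep[Theorem~2.1.5]{nesterov2004}.

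\begin{lemma}\label{lem:twopoint}
Let $d,d'>0$, and suppose that all delays at $d$ and at $d'$ are at most $\Lambda$. Then
\begin{equation}\label{eq:twopoint}
B_V(d',d)\le p\Lambda\min\{\KL(d',d),\KL(d,d')\}.
\end{equation}
Consequently, with $\kappa=\max\{1,p\ab\Lambda\}$,
\begin{equation}\label{eq:descent}
F(d')\le F(d)+\ip{\nabla F(d)}{d'-d}+\frac{1+\kappa}2J(d',d).
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta(d)$, $\delta'=\delta(d')$ and $\rho_w=d'_w/d_w$. Take any $s_w\ge0$ and put $y_w=s_wd_w$. The inequality $B_V(y,d')\ge0$ and Lemma~\ref{lem:scaling} give
\[
B_V(d',d)\le B_V(y,d)+\ip{\delta'-\delta}{d'-y}\le\sum_wd_wG_w,\qquad
G_w=\delta_w\chi(s_w)+(\delta'_w-\delta_w)(\rho_w-s_w).
\]
Fix $w$ and drop it from the notation. Its contributions to $\KL(d',d)$ and $\KL(d,d')$, divided by $d_w$, are
\[
I_1=\rho\ln\rho-\rho+1=\int_1^\rho\frac{\rho-u}{u}\,du,\qquad
I_2=\rho-1-\ln\rho=\int_1^\rho\frac{\rho-u}{u^2}\,du .
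\]
We choose $s$ so that $G\le p\Lambda\min\{I_1,I_2\}$. If $\delta=0$, the choice $s=\rho$ gives $G=0$. Otherwise take $s=(\delta'/\delta)^{1/p}$. Then
\[
G=\delta\bigl[\chi(s)+(s^p-1)(\rho-s)\bigr]=\int_1^sp\,\delta u^{p-1}(\rho-u)\,du .
\]

Suppose that $\rho\le1$. If $s\ge1$, then $G\le0$. If $s<1$, then $G\le p\Lambda\int_\rho^1(u-\rho)\,du\le p\Lambda I_1\le p\Lambda I_2$.

Suppose that $\rho>1$, so that $I_2\le I_1$. If $s\le1$, then $G\le0$. If $s>1$, put $t=\min\{s,\rho\}$. For $1\le u\le t$ we have $\delta u^{p-1}\le\delta t^p/t\le\delta'/t\le\Lambda/t$. Therefore
\[
G\le\frac{p\Lambda}t\int_1^t(\rho-u)\,du=p\Lambda\Bigl(\rho-\frac t2-\frac{2\rho-1}{2t}\Bigr)
\le p\Lambda\bigl(\rho-\sqrt{2\rho-1}\bigr)\le p\Lambda I_2 .
\]
The last step is $(1+\ln\rho)^2\le2\rho-1$, that is, $1+\ln\rho+\frac12\ln^2\rho\le\rho$. This proves \eqref{eq:twopoint}.

For $\kappa\ge1$ and $K,K'\ge0$ we have $\kappa\min\{K,K'\}\le K'+\frac{\kappa-1}2(K+K')$. Take $K=\KL(d',d)$ and $K'=\KL(d,d')$. Then \eqref{eq:twopoint} gives
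\[
B_V(d',d)+\frac K{\ab}\le\frac{1+\kappa}2\cdot\frac{K+K'}{\ab}.
\]
The Bregman divergence of the convex function $H_2$ is at most its symmetrization, and $(1+\kappa)/2\ge1$. Adding the two bounds and using \eqref{eq:split}, we get \eqref{eq:descent}.
\end{proof}

\subsection{Convergence Analysis}

Write $J_k=J(d^{k+1},d^k)$. Applying \eqref{eq:opt} at steps $k$ and $k+1$ shows that Algorithm~\ref{alg:four} is mirror descent:
\begin{equation}\label{eq:md}
\ip{\nabla H(d^{k+1})-\nabla H(d^k)}{y-y'}=-\theta\ip{T(z^k)+\nabla H(d^k)}{y-y'}\qquad\text{for all } y,y'\in\Pi .
\end{equation}
The following lemma tracks the duality gap. It allows inexact assignments for use in Section~\ref{sec:overflow}.

\begin{lemma}\label{lem:gap}
Let $T^0=\Tb$, and let every assignment have accuracy $\xi\ge0$. Then $\Psi(x^k)+H(d^k)-Q(\hat z^k)\le g_k+\xi$ for some numbers $g_k$ satisfying
\[
g_0\le\ip{\delta(d^0)}{d^0},\qquad g_{k+1}\le(1-\theta)g_k+\theta\xi+F(d^{k+1})-F(d^k)+J_k .
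\]
\end{lemma}

\begin{proof}
Put $h_0=0$, $h_{k+1}=(1-\theta)h_k+\theta h(z^k)$, and
\[
L_k=\ip{T^k}{d^k}+H(d^k)-h_k,\qquad g_k=F(d^k)-L_k .
\]
Concavity gives $T^k\le T(\hat z^k)$, and convexity gives $h_k\ge h(\hat z^k)$. Hence $L_k\le Q(\hat z^k)$. Also $\Psi(x^k)\le V(d^k)+\xi$ by \eqref{eq:duality}, which proves the first claim. Next, $g_0=V(d^0)-\ip{\Tb}{d^0}\le\ip{\delta(d^0)}{d^0}$, because $h\ge0$. Finally, by \eqref{eq:opt},
\[
L_{k+1}=\ip{T^{k+1}}{d^k}+H(d^k)-h_{k+1}-B_H(d^k,d^{k+1})\ge(1-\theta)L_k+\theta\bigl(F(d^k)-\xi\bigr)-J_k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider a run of Algorithm~\ref{alg:four} with $\delta_w(d^k)\le\Lambda$ for all $w$ and $k$. Put $\kappa=\max\{1,p\ab\Lambda\}$ and $\lambda=\theta(1+\kappa)/2$.
\begin{enumerate}
\item[(i)] If $\theta(1+p\ab\Lambda)<2$, then $\lambda<1$, and for any $T^0$ the quantities
\[
E_k=B_H(d^*,d^k)+\frac\theta{1-\lambda}\bigl(F(d^k)-F^*\bigr)
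\quad\text{satisfy}\quad E_{k+1}\le\max\{1-\theta,\lambda\}\,E_k .
\]
In particular, $d^k$ converges to $d^*$ linearly.
\item[(ii)] If $\theta\le2/(3+\kappa)$ and $T^0=\Tb$, then
\[
0\le\Psi(x^k)+H(d^k)-Q(\hat z^k)\le N\Lambda(1-\theta)^k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assignment is exact, so $T(z^k)+\nabla H(d^k)=\nabla F(d^k)$. By \eqref{eq:md}, $\ip{\nabla F(d^k)}{d^{k+1}-d^k}=-J_k/\theta$. With $e_k=F(d^k)-F^*$, inequality \eqref{eq:descent} becomes
\begin{equation}\label{eq:decrease}
e_{k+1}\le e_k-\frac{1-\lambda}\theta J_k .
\end{equation}
The three-point identity and \eqref{eq:md} give
\[
B_H(d^*,d^{k+1})=B_H(d^*,d^k)+B_H(d^k,d^{k+1})-\theta\ip{\nabla F(d^k)}{d^k-d^*}.
\]
By \eqref{eq:subgrad}, the inner product is at least $e_k+B_H(d^*,d^k)$. Hence
\[
B_H(d^*,d^{k+1})\le(1-\theta)B_H(d^*,d^k)-\theta e_k+J_k .
\]
Add \eqref{eq:decrease} multiplied by $c=\theta/(1-\lambda)$. The terms $J_k$ cancel, and $c-\theta=\lambda c$. This proves the inequality in (i), and \eqref{eq:pinsker} gives the convergence of $d^k$.

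If $\theta\le2/(3+\kappa)$, then $(1-\lambda)/\theta\ge1$, so $F(d^{k+1})-F(d^k)+J_k\le0$ by \eqref{eq:decrease}. Now (ii) follows from Lemma~\ref{lem:gap} with $\xi=0$.
\end{proof}

Delays are bounded on $\Pi$, so on any given network every sufficiently small constant weight gives global linear convergence. For $\theta=1/2$ and $p=4$ the condition reads $\ab\Lambda<3/4$. For example, if $\ab=0.1$ per minute, this weight is safe while delays stay below $7.5$ minutes. Near the equilibrium, only the equilibrium delay matters.

\begin{corollary}\label{cor:local}
If $\theta(1+p\ab\Delta^*)<2$, every run with $d^0$ sufficiently close to $d^*$ converges linearly.
\end{corollary}

\begin{proof}
Choose $\Lambda>\Delta^*$ with $\theta(1+p\ab\Lambda)<2$. By \eqref{eq:opt}, $d^{k+1}=\D\bigl(\theta C(d^k)-(1-\theta)\nabla H(d^k)\bigr)$. This is a continuous function of $d^k$ that fixes $d^*$. So if $E_k$ is small enough, the delays at $d^k$ and $d^{k+1}$ are below $\Lambda$. The proof of Theorem~\ref{thm:main}(i) uses nothing else at step $k$, and induction applies.
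\end{proof}

\subsection{Sharpness of the Threshold}

The worst case is an alternation between car and public transport on a single origin--destination pair.

\begin{proposition}\label{prop:sharp}
Let $p\ge1$, $\theta\in(0,1)$ and $\ab,\Lambda>0$ satisfy $\theta(1+p\ab\Lambda)>2$. Then there is a model with these $p$ and $\ab$, and a non-constant run of period two in which all delays are below $\Lambda$.
\end{proposition}

\begin{proof}
Take one pair of zones, $N=1$, two modes and $\alpha=\gamma=\ab$. Public transport has constant cost, and cars use one link with delay $bf^p$. If the car cost fed to the demand stage exceeds its free-flow value by $u$, the car share $x$ satisfies $\logit x\coloneqq\ln\frac x{1-x}=c-\ab u$. The constant $c$ can be set freely through $\beta$. For $0<x_1<x_0<1$, put
\[
b=\frac{2-\theta}{\theta\ab}\cdot\frac{\logit x_0-\logit x_1}{x_0^p-x_1^p},\qquad
\delta_i=bx_i^p,\qquad u_i=\frac{(1-\theta)\delta_i+\delta_{1-i}}{2-\theta}\quad(i=0,1).
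\]
Then $(1-\theta)u_i+\theta\delta_i=u_{1-i}$ and $\ab(u_1-u_0)=\logit x_0-\logit x_1$. With $c=\logit x_0+\ab u_0$, the run started from $u_0$ alternates between $x_0$ and $x_1$. As $x_1\to x_0$, its largest delay $\delta_0$ tends to $(2-\theta)/(\theta p\ab(1-x_0))$. This is below $\Lambda$ if $x_0$ is small.
\end{proof}

\section{Oscillations around an uncongested equilibrium}\label{sec:wave}

A modeller can estimate $\Delta^*$ from observed travel times, but cannot observe in advance the delays that the iterations will produce. It is therefore natural to hope that Corollary~\ref{cor:local} extends to the free-flow start, at least with a smaller weight. We show that it does not.

We allow weights $\theta_k$ that vary with $k$, and we treat both common feedback rules:
\begin{align}
T^0&=\Tb, & d^k&=\D(T^k),\quad T^{k+1}=(1-\theta_k)T^k+\theta_kC(d^k);\tag{C}\label{eq:C}\\
d^0&=\D(\Tb), & d^{k+1}&=(1-\theta_k)d^k+\theta_k\D(C(d^k)).\tag{T}\label{eq:T}
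\end{align}
In our network, travellers choose among $n$ equivalent types of street. When they all take type $k$, they congest every other type except $k\pm1$. Type $k-1$ is still remembered as congested, so they all move on to type $k+1$. A small group of other travellers starts this wave.

\subsection{Construction of the Network}

Fix $p>1$, $\gamma>0$, $\Delta>0$ and $\eps\in(0,1/2]$. There is one purpose, one agent type and one mode, and $\ab=\gamma$. For a large integer $n$, put
\[
b=n^{(p-1)/2},\qquad Z=n^{1/p},\qquad q=\lceil\ln^2n\rceil,\qquad A=2(q+1)Z .
\]
All asymptotic notation refers to $n\to\infty$ and depends only on $p,\gamma,\Delta,\eps$.

\textbf{Zones.} There are two identical towns with disjoint zones. Each consists of two blocks, and admissible pairs lie within a block.
\begin{itemize}
\item The \emph{main block} has $n$ origins and $n$ destinations, both indexed by $\mathbb Z_n$, with unit productions and attractions. All $n^2$ pairs are admissible, and the pair $(o,o+j)$ has \emph{type} $j$.
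\item The \emph{trigger block} has origins and destinations indexed by $\mathbb Z_{q+1}$, with admissible pairs $(i,i)$ and $(i,i+1)$. Productions and attractions equal $A$ for $i=0$ and $2A$ otherwise. Its feasible matrices are
\[
d_{00}=\zeta,\qquad d_{ii}=A+\zeta\ \ (i\ne0),\qquad d_{i,i+1}=A-\zeta,\qquad 0\le\zeta\le A .
\]
It contains $(2q+1)A=o(n)$ trips.
\end{itemize}

\textbf{Streets.} In each town, every main pair and the trigger pair $(0,0)$ has its own one-way street. Streets of the first town run east and streets of the second run south, so that they form a grid. At each crossing the two streets merge into a common link of free-flow time $1$ and then separate. Consecutive crossings are joined by links of constant time $W$. Connectors of constant time $1$ lead from an origin to the start of each of its streets, and from the end of each street to its destination.

A crossing link has delay $b_ef^p$. Put $\omega_0=n$, $\omega_1=0$, and $\omega_j=1$ for the other types. The coefficient $b_e$ equals
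\begin{itemize}
\item $b$, for main streets $(o,o+j)$ and $(o,o+i)$ of the two towns with the same $o$ and $i\ne j\pm1$;
\item $b\omega_j/n$, for a trigger street and a main street of type $j$;
\item $0$ in all other cases.
\end{itemize}
Take $W>\sum_eb_eN^p$. For a pair of the first town, any path other than its own street makes the same number of eastward steps and at least one southward step. The second town is symmetric. Hence, under every feasible loading, each pair has its own street as its only shortest path. All streets have the same free-flow time.

Each remaining trigger pair has a private link. Its cost is constant for the pairs $(i,i+1)$. For the pairs $(i,i)$, $i\ne0$, its delay is $\Delta(f/2A)^p$, which always lies in $[2^{-p}\Delta,\Delta]$. On a trigger block, condition \eqref{eq:opt} reads
\[
\Gamma(\zeta)\coloneqq\ln\frac\zeta A+q\ln\Bigl(1+\frac\zeta A\Bigr)-(q+1)\ln\Bigl(1-\frac\zeta A\Bigr)=\gamma\sum_i(T_{i,i+1}-T_{ii}).
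\]
We choose positive free-flow times of the private links so that $\zeta=Z$ for $T=\Tb$. This is possible because they occur with both signs.

\textbf{Symmetric states.} A \emph{state} $s=(\pi,\zeta)$ is a trip matrix in which every main pair of type $j$ has $\pi_j$ trips, $\sum_j\pi_j=1$, and both trigger streets carry $\zeta$. Define the seminorms
\begin{equation}\label{eq:seminorm}
\|s\|_{(j)}=\Bigl(\sum_{i\ne j\pm1}|\pi_j+\pi_i|^p+\frac{\omega_j}n|\pi_j+\zeta|^p\Bigr)^{1/p}\le2n^{1/p}\|s\|_\infty .
\end{equation}
In the state $s$, a main pair of type $j$ has delay $b\|s\|_{(j)}^p$. A trigger street has delay $b\sum_j\omega_j(\pi_j+\zeta)^p$. Both are at most $2nb(2\|s\|_\infty)^p$.

\begin{lemma}\label{lem:demand}
Let $n$ be large. Suppose that $T-\Tb\ge0$ is the same in both towns, equals $u_j$ on the main pairs of type $j$, vanishes on the trigger pairs $(i,i+1)$, and is at least $\eps2^{-p}\Delta$ on the trigger pairs $(i,i)$, $i\ne0$. Then $\D(T)$ is a state with
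\[
\pi_j=\frac{e^{-\gamma u_j}}{\sum_ie^{-\gamma u_i}},\qquad \zeta\le\frac1n .
\]
\end{lemma}

\begin{proof}
On a main block, the stated matrix has the right marginals and satisfies \eqref{eq:opt}. On a trigger block, $\Gamma(\zeta)\le\Gamma(Z)-\gamma q\eps2^{-p}\Delta$. We have $\Gamma(\zeta)\ge\ln(\zeta/A)$, and the choice of $A$ gives $\Gamma(Z)\le\ln(Z/A)+2$. Thus $\zeta\le Z\exp(2-\gamma q\eps2^{-p}\Delta)$. This is at most $1/n$ for large $n$, since $q\ge\ln^2n$.
\end{proof}

\subsection{Analysis of the Iterations}

\begin{theorem}\label{thm:wave}
Let $p>1$, $\gamma>0$, $0<\Delta<M$ and $\eps\in(0,1/2]$. For large $n$, the network above has the following properties.
\begin{enumerate}
\item[(i)] At equilibrium every delay is at most $\Delta$.
\item[(ii)] For every sequence $\theta_k\in[\eps,1-\eps]$, under either rule \eqref{eq:C} or \eqref{eq:T}, and for every $k\ge1$, at least $(1-\eps)N$ of the trips in $d^k$ have delay at least $M$. In particular, $d^k$ stays bounded away from $d^*$.
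\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the compact convex set of states with $\|s\|_\infty\le e^{\gamma\Delta}/n$. On this set the street delays are $O(bn^{1-p})=o(1)$, so all delays are at most $\Delta$. By Lemma~\ref{lem:demand}, the continuous map $\D\circ C$ sends the set into itself. By Brouwer's theorem the set contains a fixed point, which must be $d^*$.

(ii) Let $s^k$ be the $k$-th output of the demand stage. Thus $s^k=d^k$ under \eqref{eq:C}, while $s^0=d^0$ and $s^{k+1}=\D(C(d^k))$ under \eqref{eq:T}. The state $s^0$ has $\pi_j=1/n$ and $\zeta=Z$. By induction, Lemma~\ref{lem:demand} applies to all later outputs. Below, $\equiv$ denotes congruence modulo $n$. Define ideal vectors
\[
\bar s^0=(0,Z),\qquad \bar s^l=(\mathbf e_{l\bmod n},0)\quad(l\ge1),
\]
where $\mathbf e_j$ is the $j$-th unit vector. We prove by induction that
\begin{equation}\label{eq:track}
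\|s^l-\bar s^l\|_\infty\le1/n\qquad\text{for all } l\ge0 .
\end{equation}
This holds for $l=0$. Assume it for all $l\le k$.

\emph{Reduction to the ideal vectors.} The state $s^{k+1}$ is computed from excess costs $u_j=bU_j^p$, where
\begin{align*}
U_j&=\Bigl(\sum_{l=0}^kc_l\|s^l\|_{(j)}^p\Bigr)^{1/p}, & c_l&=\theta_l\prod_{l<i\le k}(1-\theta_i) &&\text{under \eqref{eq:C}},\\
U_j&=\Bigl\|\sum_{l=0}^kc_ls^l\Bigr\|_{(j)}, & c_l&=\theta_{l-1}\prod_{l\le i<k}(1-\theta_i),\quad\theta_{-1}\coloneqq1 &&\text{under \eqref{eq:T}}.
\end{align*}
In both cases,
\begin{equation}\label{eq:weights}
\sum_lc_l\le1,\qquad c_k\ge\eps,\qquad c_l\le(1-\eps)^{k-l},\qquad \eps^2\le c_{l+1}/c_l\le\eps^{-2}.
\end{equation}
Let $\bar U_j$ be defined like $U_j$, with $\bar s^l$ in place of $s^l$. In both cases $U_j$ is a seminorm of the sequence $(s^0,\dots,s^k)$. So \eqref{eq:seminorm}--\eqref{eq:weights} give
\begin{equation}\label{eq:close}
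|U_j-\bar U_j|\le2n^{1/p-1}=o(1).
\end{equation}
Put $\psi_l=c_l$ under \eqref{eq:C} and $\psi_l=c_l^p$ under \eqref{eq:T}, and let $S=\sum_l\psi_l\le1$. Put $a_{jl}=\|\bar s^l\|_{(j)}^p$. Since $t\mapsto t^p$ is superadditive on $[0,\infty)$,
\begin{equation}\label{eq:super}
\bar U_j^p\ge\sum_{l=0}^k\psi_la_{jl},
\end{equation}
with equality under \eqref{eq:C}. From \eqref{eq:seminorm} and $Z^p=n$ we read off that
\[
\begin{cases}
n-1\le a_{jl}\le n+2^p & \text{if } l\equiv j,\\
a_{jl}=0 & \text{if } l\equiv j-1,\text{ or if } l\equiv j+1\text{ and } l\ge1,\\
a_{jl}=1 & \text{otherwise.}
\end{cases}
\]

\emph{Types $j\not\equiv k+1$ are expensive.} For such $j$, every $l\in[0,k]$ with $a_{jl}=0$ has a neighbour $l'=l\pm1$ in $[0,k]$ with $l'\equiv j$. Each $l'$ serves at most two indices $l$, and $\psi_l\le\eps^{-2p}\psi_{l'}$. Once $n-2\ge2\eps^{-2p}$, the surplus at $l'$ covers both losses, and \eqref{eq:super} gives $\bar U_j^p\ge S$.

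\emph{The type $j\equiv k+1$ is cheap.} The indices $l\le k+1-n$ have total weight $\sum c_l\le(1-\eps)^{n-1}/\eps$, while $a_{jl}=O(n)$. Deleting them therefore changes $\bar U_j$ by $o(1)$. The remaining indices are pairwise non-congruent, and none is congruent to $j$. So each term of \eqref{eq:seminorm} involves at most one of them, and for these indices \eqref{eq:super} is an equality under both rules. As $a_{jk}=0$, we get $\bar U_j^p\le S-\psi_k+o(1)$.

Combining the two cases with \eqref{eq:close}, we find that for all $j\not\equiv k+1$
\[
u_j-u_{k+1}\ge b\bigl(\psi_k-o(1)\bigr)\ge b\eps^p/2 .
\]
The error terms are uniform in $k$ and in the weights. By Lemma~\ref{lem:demand}, $s^{k+1}$ has $\zeta\le1/n$ and $\pi_j\le\exp(-\gamma b\eps^p/2)\le n^{-2}$ for $j\not\equiv k+1$. This proves \eqref{eq:track}.

Now let $k\ge1$. By \eqref{eq:track}, type $k$ has share at least $\eps(1-1/n)\ge\eps/4$ in $d^k$. So every type other than $k\pm1$ has delay at least $b(\eps/4)^p$. Each of the types $k\pm1$ either has share below $\eps/4$ or receives at least this delay from its own flow. For large $n$ we have $b(\eps/4)^p\ge M$, and the trigger blocks contain fewer than $\eps N/2$ trips. The claim follows.
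\end{proof}

If $p\gamma\Delta\le1$, Corollary~\ref{cor:local} shows that the equilibrium of this network is locally attracting for Algorithm~\ref{alg:four} with every weight. Thus no analysis of the Jacobian can detect the failure. Shortest routes are unique here, so rule \eqref{eq:T} coincides with the Evans algorithm with steps $\theta_k$. The theorem also covers the first $\lfloor1/\eps\rfloor-1$ steps of the rule $\theta_k=1/(k+2)$. Hence the number of loops needed by successive averages cannot be bounded in terms of $p$, $\ab$ and $\Delta^*$ either.

\section{Four-stage procedure with overflow routes}\label{sec:overflow}

The wave is sustained by delays far above their equilibrium values. We now rule out such delays without changing the equilibrium.

\subsection{Overflow Routes and Inexact Assignment}

For $\Lambda>0$, the \emph{$\Lambda$-network} gives each class $w$ one more path, of constant cost $\Tb_w+\Lambda$. A shortest-path routine only has to compare its result with this constant. The $\Lambda$-network satisfies the assumptions of Section~\ref{sec:problem} with the same $p$ and $\Tb$, and its costs always lie in $[\Tb_w,\Tb_w+\Lambda]$. We write $\Psi_\Lambda$ for its potential. As before, $d^*$, $F^*$ and $\Delta^*$ refer to the original network.

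\begin{lemma}\label{lem:penalty}
Let $d\in\Pi$, let $x$ be a flow for $d$ in the $\Lambda$-network, and let $v_w$ be its overflow in class $w$. Then
\[
\Psi_\Lambda(x)+H(d)\ge F^*+B_H(d,d^*)+(\Lambda-\Delta^*)\|v\|_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:subgrad} for the original network,
\[
\Psi_\Lambda(x)\ge V(d-v)+\ip{\Tb}v+\Lambda\|v\|_1\ge V(d^*)+\ip{C(d^*)}{d-d^*}+(\Lambda-\Delta^*)\|v\|_1 .
\]
By \eqref{eq:opt}, $H(d)=H(d^*)-\ip{C(d^*)}{d-d^*}+B_H(d,d^*)$. Add the two relations.
\end{proof}

The optimal value in the $\Lambda$-network is at most $F^*$. So for $\Lambda\ge\Delta^*$ its equilibrium matrix is $d^*$, and Theorem~\ref{thm:main} applies to \emph{every} run. For example, take the network of Theorem~\ref{thm:wave} with $p\gamma\Delta\le1$, and let $\Lambda=\Delta$ and $\theta=1/2$. The duality gap after $k$ loops from free flow is then at most $N\Delta\,2^{-k}$.

The next lemma bounds the level at which inexact assignments can make the gap stall. We treat their costs as an inexact gradient, in the spirit of \citet{devolder2014}.

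\begin{lemma}\label{lem:inexact}
Let $\kappa=\max\{1,p\ab\Lambda\}$. Run Algorithm~\ref{alg:four} on the $\Lambda$-network with $T^0=\Tb$, $\theta=1/(2+2\kappa)$ and assignments of accuracy $\xi$. Then the duality gap at step $k$ is at most $N\Lambda(1-\theta)^k+6\kappa\xi$. The same bound holds for $\Psi_\Lambda(x^k)+H(d^k)-F^*$.
\end{lemma}

\begin{proof}
In this proof $V$, $F$, $C$ and $T$ refer to the $\Lambda$-network. Write $d=d^k$, $d'=d^{k+1}$, $\rho_w=d'_w/d_w$ and $\tilde C=T(z^k)$. Put
\[
R=\KL(d',d)+\KL(d,d')=\sum_wd_w(\rho_w-1)\ln\rho_w\le\ab J_k .
\]
Define $y_w=s_wd_w$, where $s_w=1/\rho_w$ if $\rho_w\ge1$ and $s_w=2-\rho_w$ otherwise. Using $2-\rho\le1/\rho$ and $1-1/\rho\le\ln\rho$, we see that in both cases
\[
(s-1)\ln s\le(\rho-1)\ln\rho,\qquad 0\le\rho+s-2\le(\rho-1)\ln\rho .
\]
The first inequality and \eqref{eq:twopoint} give $B_V(y,d)\le p\Lambda R/2$. The second gives $\ip{C(d)-\tilde C}{d'+y-2d}\le\Lambda R$. By \eqref{eq:duality} and the accuracy of the assignment, $V(y)\ge V(d)-\xi+\ip{\tilde C}{y-d}$. Equivalently, $\ip{C(d)-\tilde C}{d-y}\le\xi+B_V(y,d)$. Together these bounds yield
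\[
\ip{C(d)-\tilde C}{d'-d}\le\xi+\bigl(\tfrac p2+1\bigr)\Lambda R\le\xi+\tfrac32\kappa J_k .
\]
By \eqref{eq:md}, $\ip{\tilde C+\nabla H(d)}{d'-d}=-J_k/\theta$. So \eqref{eq:descent} gives
\[
F(d')-F(d)+J_k\le\xi-\Bigl(\frac1\theta-1-\frac{1+\kappa}2-\frac{3\kappa}2\Bigr)J_k\le\xi .
\]
In Lemma~\ref{lem:gap} we therefore have $g_0\le N\Lambda$ and $g_{k+1}\le(1-\theta)g_k+(1+\theta)\xi$. Hence $g_k+\xi\le N\Lambda(1-\theta)^k+(4+2\kappa)\xi$, and $4+2\kappa\le6\kappa$. The last claim holds because every dual value in the $\Lambda$-network is at most $F^*$.
\end{proof}

\subsection{Complexity without Knowledge of the Equilibrium Delay}

Algorithm~\ref{alg:double} doubles $\Lambda$ until almost no trips overflow.

\begin{algorithm}[h]
\caption{Four-stage procedure with overflow routes}\label{alg:double}
\begin{algorithmic}[1]
\REQUIRE accuracy $\eps\in(0,1)$
\STATE $\xi\coloneqq\eps N/(24p\ab)$
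\FOR{$\kappa=1,2,4,8,\dots$}
\STATE $\Lambda\coloneqq\kappa/(p\ab)$, \quad $\theta\coloneqq1/(2+2\kappa)$, \quad $K\coloneqq\lceil\theta^{-1}\ln(4/\eps)\rceil$
\STATE run steps $0,\dots,K$ of Algorithm~\ref{alg:four} on the $\Lambda$-network from $\Tb$, with assignments of accuracy $\xi$
\IF{the total overflow in $x^K$ is at most $\eps N$}
\RETURN $(x^K,d^K)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:overflow}
Put $\Lambda^*=\max\{1/(p\ab),4\Delta^*\}$. On every network, Algorithm~\ref{alg:double} stops after at most
\[
12\max\{1,4p\ab\Delta^*\}\,\ln\frac4\eps
\]
feedback loops in total. Its output $(x,d)$ has $d\in\Pi$, routes at least $(1-\eps)N$ trips on the original network, and satisfies
\[
\bigl|\Psi_\Lambda(x)+H(d)-F^*\bigr|\le\frac{\eps N\Lambda^*}2,\qquad
\|d-d^*\|_1\le N\sqrt{\eps\ab\Lambda^*}.
\]
\end{theorem}

\begin{proof}
In each round, $(1-\theta)^K\le\eps/4$ and $6\kappa\xi=\eps N\Lambda/4$. Let $(x,d)$ be the last iterate of the round and $v$ its overflow. Lemmas~\ref{lem:penalty} and~\ref{lem:inexact} give
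\begin{equation}\label{eq:round}
B_H(d,d^*)+(\Lambda-\Delta^*)\|v\|_1\le\Psi_\Lambda(x)+H(d)-F^*\le\frac{\eps N\Lambda}2 .
\end{equation}
If $\Lambda\ge2\Delta^*$, this forces $\|v\|_1\le\eps N$. So the algorithm stops with $\Lambda\le\Lambda^*$. A round takes $K+1\le6\kappa\ln(4/\eps)$ loops, and the values of $\kappa$ sum to less than $2p\ab\Lambda^*$. This proves the bound on the number of loops.

In the last round $\|v\|_1\le\eps N$, so $(\Lambda-\Delta^*)\|v\|_1\ge-(\Delta^*-\Lambda)_+\,\eps N$. Then \eqref{eq:round} bounds both $B_H(d,d^*)$ and the absolute error in the objective by $\eps N\max\{\Lambda/2,\Delta^*\}\le\eps N\Lambda^*/2$. The bound on $\|d-d^*\|_1$ follows from \eqref{eq:pinsker}.
\end{proof}

\end{document}
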